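# The Cost of Rewarding Private Information in Conditional Performative Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Boeken, Zoeter and Mooij (2025) showed that scoring a batch of observations can elicit correct conditional forecasts, even when the forecasts influence the actions that are taken. Their scores may read the covariates on which a forecast is based. We determine how far this approach extends when those covariates are private. We consider binary outcomes, $k\ge2$ actions, payments in $[0,1]$, and an unknown policy with full support in an arbitrarily small Hölder ball of smoothness $\beta$. Honest reporting must not require knowledge of the policy, a condition that our lower bounds do not need when $\beta<1$.

For every $\beta$, a proper method with uniformly bounded expected sample size pays a forecaster who reports the base rate exactly as much as a fully informed one. Quantitatively, a method that uses $N$ observations on average under honest reporting, and penalises squared forecast error at a fixed rate, must violate this incentive constraint by $\Omega(N^{-4\beta/k})$. For $\beta\le1$ and a sufficiently small fixed rate, we construct a method that matches this bound. Strict properness is recovered with a random sample size of infinite mean.

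## 1 Introduction

A principal hires a forecaster because the forecaster knows something that she does not. Classical proper scoring rules serve this purpose well. They favour the better informed of two calibrated forecasters, and the principal need not know what the information is (DeGroot and Fienberg, 1983; Holzmann and Eulert, 2014).

Suppose now that the forecasts are acted upon. A forecaster tells each patient the probability of recovery under each of $k$ treatments, and the patient then chooses one. Classical scores reward the forecaster for steering patients towards predictable treatments. Boeken et al. (2025) remove this incentive by scoring a batch with an unbiased estimate of the divergence between forecast and outcome distribution. Their extension to covariates (their Appendix E) gives the score access to the covariates.

We ask whether any scoring method can do without that access. If payments and expected sample size are bounded and the patients' response is unknown, none can: exact properness leaves no reward at all for information. This holds even though the target is forecast-invariant, every action has positive probability, and the response is as weak and smooth as one likes. We then find the optimal rate at which the obstruction disappears as the sample size grows, for Hölder and Lipschitz responses.

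### 1.1 Related work and detailed contributions

Othman and Sandholm (2010) and Oesterheld and Conitzer (2020) establish limits on elicitation when a known deterministic rule turns forecasts into actions. Chen et al. (2011) obtain strict properness by inverse probability weighting (IPW) when the action probabilities are known and positive. Oesterheld et al. (2023) study marginal performative forecasts. For unknown policies, Boeken et al. (2025, Theorem 2) rule out classical scores applied to one observation, and their Corollary 1 escapes this by using several. Lovén and Tarkoma (2026) and Cowgill (2026) give impossibility results for forecasters with a stake in the decision; our forecaster cares only about the score. Perdomo (2025) shows that calibrated performative predictions can be uninformative, but does not study payments. Scores based on several observations were developed by Casalaina-Martin et al. (2017) and Kimpara et al. (2023).

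In Section 3 we prove an impossibility theorem for all bounded scoring methods with bounded expected sample size, including sequential ones (Theorem 1). We then give the quantitative bound $\Omega(N^{-4\beta/k})$ (Theorem 2). In Section 4 we attain this bound for $\beta\le1$ (Theorem 3). In Section 5 we consider the question of Boeken et al. whether the IPW score has an unbiased estimator. In our setting a bounded one exists for the Brier score, but none has bounded expected sample size (Theorem 4).

Our lower bound correlates small perturbations of the policy and the outcome regression. This idea comes from lower bounds for estimation with missing data (Robins and Ritov, 1997; Robins et al., 2009). Those bounds do not imply ours, because a proper score need not estimate any prescribed functional and may punish whatever it detects. Moreover, our perturbations must be produced by a reporting strategy. For this we use rearrangements of reports, in the spirit of Rochet (1987) and Lin and Liu (2024). Our upper bound combines a second-order correction as in Robins et al. (2008) with a reduction to uniformity testing as in Goldreich (2016).

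## 2 Conditional forecasts from private information

Let $\mathcal A=\{1,\dots,k\}$ with $k\ge2$, and let $\Omega=[0,1]^k$. A *model* is a pair $M=(\mu,\pi)$, where $\mu$ is a distribution on $\Omega$ and the *policy* $\pi$ maps $\Omega$ to distributions on $\mathcal A$. Independently for each unit:

1. The forecaster privately observes $X\sim\mu$.
2. The forecaster publishes a conditional forecast $F\in\Omega$.
3. An action $A\sim\pi(F)$ is taken.
4. The outcome is $Y\sim\mathrm{Bernoulli}(X_A)$.

The principal observes $(F,A,Y)$. The causal graph is $X\to F\to A\to Y$ together with $X\to Y$. Thus $Y\mid A,X$ is forecast-invariant and the correct forecast is $F=X$.

Fix $\beta>0$, $L>0$ and $0<\eta<1/k$. The principal knows only that $\pi$ belongs to
$$\Pi=\{\pi:\ \pi_a\ge\eta\ \text{ and }\ \|\pi_a-1/k\|_{C^\beta}\le L\ \text{ for all }a\}.$$
Here $C^\beta$ is the usual Hölder space, with $\beta=1$ meaning Lipschitz. A policy is *interior* if both inequalities are strict. The constant uniform policy $\pi^\circ$ is interior. Unless stated otherwise, constants depend only on $k,\beta,L,\eta$.

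**Definition 1.** A *scoring method* first receives a message $\theta$ from the forecaster. It then observes units up to a possibly randomised stopping time $\tau$, and pays a score in $[0,1]$ (zero if it never stops). It also specifies an honest message $\theta(\mu)$.

A *strategy* $\sigma$ consists of a message and a Markov kernel from $X$ to $F$, which is applied to every unit. Its expected score is $\bar S(\sigma,M)$ and its *error* is $D(\sigma)=\mathbb E|F-X|^2$.

The *honest* strategy sends $\theta(\mu)$ and reports $F=X$. Its expected score is $G(\mu,\pi)$. The *cost* of the method is the supremum over models of $\mathbb E\tau$ under the honest strategy.

A fixed batch of size $n$ has cost $n$. The message space is arbitrary, so the forecaster may be asked for the whole distribution of the forecasts. The honest message does not depend on $\pi$, so honesty requires no knowledge of the audience. Appendix C removes this restriction for $\beta<1$. The performative Brier divergence $\mathbb E(F_A-X_A)^2$ lies between $\eta D$ and $D$.

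**Definition 2.** A method is *$(\lambda,\varepsilon)$-proper* if, for all models with $\pi\in\Pi$ and all strategies,
$$\bar S(\sigma,M)\le G(M)-\lambda D(\sigma)+\varepsilon .$$
It is *$\varepsilon$-proper* if this holds with $\lambda=0$, and *proper* if it holds with $\lambda=\varepsilon=0$. A proper method is *strictly proper* if $D(\sigma)>0$ implies $\bar S(\sigma,M)<G(M)$.

We call a strategy *calibrated* if $\mathbb E[X\mid F]=F$ and its message is $\theta(\nu)$, where $\nu$ is the law of $F$. It generates the same data as the honest strategy in the model $(\nu,\pi)$, so it earns $G(\nu,\pi)$. The *base-rate* strategy $F\equiv\mathbb EX$ is calibrated and uses no private information.

**Example 1.** If $\pi$ is known, the IPW score $1-\eta(Y-F_A)^2/\pi_A(F)$ is $(\eta,0)$-proper with cost $1$.

**Example 2.** If $\pi$ is unknown, observe two units and pay
$$\tfrac12-\tfrac12\,\mathbf 1\{A=A'\}\,e^{-|F-F'|^2}(Y-F_A)(Y'-F'_A).$$
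This is a kernel calibration score (Widmann et al., 2019). The mean of the subtracted term is half the sum over $a$ of the squared kernel norms of the signed measures $\mathbb E[\pi_a(F)(X_a-F_a);F\in\cdot\,]$. It vanishes exactly when $\mathbb E[X\mid F]=F$, so the method is proper. If the principal also sees a Euclidean covariate that determines $X$, then including it in the Gaussian kernel makes the method strictly proper.

## 3 Impossibility of rewarding private information

Without the covariate, Example 2 cannot distinguish between calibrated strategies. Every proper method of finite cost has this defect. Proofs are given in Appendix B.

**Theorem 1.** *Let $\beta>0$. If a scoring method is proper and has finite cost, then $G(\mu,\pi)$ does not depend on $\mu$, for any $\pi\in\Pi$. In every model, all calibrated strategies therefore earn the honest expected score, including the base-rate strategy. In particular, the method is not strictly proper.*

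So if observing $X$ takes any effort, the forecaster is better off not observing it. Allowing a small violation of properness helps only at the following rate.

**Theorem 2.** *Let $\beta>0$. There is $D_0>0$, depending only on $k$, such that for each $\Lambda>0$ there is $c>0$ with the following property. Suppose that a method has cost at most $N$, where $N\ge1$, and is $cN^{-4\beta/k}$-proper. Then, in some model with policy $\pi^\circ$, a calibrated strategy with error $D_0$ earns at least the honest expected score minus $\Lambda$.*

*Consequently, for each $\lambda>0$ there is $c_\lambda>0$ such that every $(\lambda,\varepsilon)$-proper method of cost at most $N$ has $\varepsilon\ge c_\lambda N^{-4\beta/k}$.*

Both theorems follow from the next proposition. We identify densities with distributions, and $\Delta$ denotes the Laplacian.

**Proposition 1.** *Fix an interior policy $\pi$, an action $a$, and numbers $B\ge1$ and $d>0$. Fix $b,\chi\in C_c^\infty((0,1)^k)$ with $\chi\ge0$ and $\chi=1$ near the support of $b$. There are $C,h_0>0$, depending on these data, such that the following holds. Let $\nu$ be a probability density, and suppose that both $\nu$ and*
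$$\nu'=\nu+\partial_ab+d\,\Delta\chi$$
*take values in $[1/B,B]$. Then every $\varepsilon$-proper method of cost at most $N$ satisfies*
$$G(\nu',\pi)\ge G(\nu,\pi)-C\big(\varepsilon h^{-2\beta}+Nh^{k/2}\big)\qquad\text{for all }0<h\le h_0 .$$

The term $\partial_ab$ moves probability mass in a prescribed way. It can make the forecaster less informed. The term $d\,\Delta\chi$ adds a little information, and $d$ can be arbitrarily small.

To see why the proposition holds, divide $\Omega$ into cubes of side $h$. In each cube, the forecaster rearranges the reports along a small eddy with a random orientation. The policy has a bump of height about $h^\beta$ in each cube, with a sign that matches the eddy. The resulting selection bias conceals a systematic shift of the reports of order $h^{2\beta}$. To detect the shift, the principal needs two observations in one cube, and even these carry a signal of order only $h^{2\beta}$. Her advantage is therefore $O(Nh^{k/2}h^{2\beta})$. Chaining about $h^{-2\beta}$ such shifts gives the bound.

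## 4 Rewarding information at the optimal rate

**Theorem 3.** *Let $0<\beta\le1$. There are $\lambda,C>0$ such that for every $N\ge1$ there is a $(\lambda,CN^{-4\beta/k})$-proper method of cost at most $N$. Its honest message is $\mu$. If also $4\beta\le k$, then for every $n\ge2$ there is a $(\lambda,C(\log n/n)^{4\beta/k})$-proper method that uses a fixed batch of $n$ observations.*

Under the first method, any strategy that earns at least as much as honesty has error $O(N^{-4\beta/k})$. Together with Theorem 2, we obtain the optimal order.

**Corollary 1.** *For $0<\beta\le1$ and every sufficiently small fixed $\lambda>0$, the infimum of $\varepsilon$ over $(\lambda,\varepsilon)$-proper methods of cost at most $N$ is $\Theta(N^{-4\beta/k})$.*

For Lipschitz policies the rate is $N^{-2}$ with two actions, and $N^{-1/2}$ with eight.

The method starts from the identity
$$\mathbb E|F|^2+2\,\mathbb E\langle F,X-F\rangle=\mathbb E|X|^2-D. \tag{1}$$
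The first term rewards sharpness and is observable. Estimating the second requires inverse probability weights. The principal uses the announced distribution to divide the forecasts into about $N^2$ equally likely bins. Among $N$ units, two share a bin with constant probability. The action of one then corrects a rough weight for the other. A bonus for batches without a shared bin discourages false announcements.

## 5 Strict properness with an unbiased estimate of the IPW score

Consider the expected IPW Brier loss
$$\psi=\mathbb E\left[\frac{(Y-F_A)^2}{\pi_A(F)}\right]=D+\sum_a\mathbb E[X_a(1-X_a)].$$
The last sum does not depend on the strategy. A bounded unbiased estimator of $\psi$ thus gives a strictly proper method.

**Theorem 4.** *Let $\beta>0$. There is a bounded estimator of $\psi$ that is unbiased for all strategies and all models with $\pi\in\Pi$. Its sample size is almost surely finite and is drawn independently of the data. It yields a $(1/(4k),0)$-proper method that needs no message. No bounded unbiased estimator of $\psi$ has expected sample size bounded uniformly over these models.*

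Hence the assumption of finite cost in Theorem 1 cannot be dropped.

## 6 Discussion

Batch scoring can enforce calibration under an unknown policy with two observations. With bounded payments and finite cost, it cannot also reward private information while remaining exactly proper. For $\beta\le1$, a fixed reward with slack $\varepsilon$ costs on the order of $\varepsilon^{-k/(4\beta)}$ observations. This gives a principal a concrete reason to record covariates or action probabilities.

Two cases remain open. For $\beta>1$ we have not matched the lower bound. For $\beta\ge1$ our lower bounds do not cover methods that ask the forecaster to describe the policy. Our upper bound assumes independent units and a forecaster who knows $\mu$, and it controls the expected sample size only under honest reporting. The lower bounds concern a single forecaster whose reports reach the audience unaltered. They do not apply to competing forecasters as in Hudson (2025).

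## A Preliminaries

### A.1 Results from the literature

**Convex order** (Strassen, 1965). For distributions on $\Omega$, write $\nu\preceq\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all smooth convex $\varphi$ on $\mathbb R^k$. This holds if and only if there are $Z\sim\nu$ and $X\sim\mu$ with $\mathbb E[X\mid Z]=Z$.

**Domination** (Lenglart, 1977). Let $U\ge0$ be adapted and let $V$ be predictable and increasing, both starting at $0$. If $\mathbb EU_T\le\mathbb EV_T$ for all bounded stopping times $T$, then $\mathbb E\sqrt{U_\tau}\le3\,\mathbb E\sqrt{V_\tau}$ for every almost surely finite stopping time $\tau$.

**Space-filling curves** (Milne, 1980). There is a surjection $H:[0,1]\to\Omega$ with $|H(t)-H(t')|\le C|t-t'|^{1/k}$.

**Bernoulli factories** (Nacu and Peres, 2005). Let $g$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then a $g(q)$-coin can be simulated from tosses of a coin with unknown bias $q$ in that interval, and the number of tosses has exponential tails.

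These tails are uniform in $q$. Indeed, changing $q$ to $q'$ multiplies the probability of needing more than $n$ tosses by at most $\max\{q'/q,(1-q')/(1-q)\}^n$, and the interval is compact.

### A.2 Two lemmas

Let $\mathcal W$ denote the 1-Wasserstein distance.

**Lemma 1.** *An $\varepsilon$-proper method of cost at most $N$ satisfies*
$$G(\mu,\pi')\ge G(\nu,\pi)-\varepsilon-N\Big(\mathcal W(\mu,\nu)+\sup_f\mathrm{TV}(\pi(f),\pi'(f))\Big).$$

*Proof.* In the model $(\mu,\pi')$, send the honest message of $(\nu,\pi)$ and draw $F\sim\nu$ from an optimal coupling with $X$. Each observation can be coupled with an honest observation from $(\nu,\pi)$ so that they differ with probability $p$, at most the quantity in brackets. Let $\tau$ be the stopping time on the honest sequence. The payments agree unless a difference occurs by time $\tau$. This has probability at most $\sum_ip\,\mathbb P(\tau\ge i)\le pN$. Now apply $\varepsilon$-properness. ∎

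The next lemma is linear in $N$, which is needed for the sharp exponent.

**Lemma 2.** *Let $P$ be a distribution, and let $E_1,\dots,E_m$ be disjoint sets with $P(E_j)\le w$. Let $u$ vanish outside their union and satisfy $|u|\le\kappa\le\frac12$ and $\int_{E_j}u\,dP=0$. For $\omega\in\{\pm1\}^m$, let $dP_\omega/dP$ equal $1+\omega_ju$ on $E_j$ and $1$ elsewhere. Suppose that a payment $S\in[0,1]$ is determined from i.i.d. observations at a randomised stopping time with $\mathbb E_P\tau\le N$. Then, for uniform $\omega$,*
$$\big|\mathbb E_\omega\mathbb E_{P_\omega}S-\mathbb E_PS\big|\le12N\kappa^2\sqrt w .$$

*Proof.* We first pass to a more informative experiment. Let $E_0$ be the complement of the union, and put $\omega_0=0$. Observe $(J,s)$, where $\mathbb P(J=j)=P(E_j)$ and $s=\pm1$ has conditional probability $(1+\kappa\omega_Js)/2$. Drawing from $(1+su/\kappa)\,P(\cdot\mid E_J)$ then produces $P_\omega$. If $s$ is uniform, it produces $P$. So it suffices to treat this experiment, with all auxiliary randomness placed in the initial $\sigma$-field. Expectations below are under uniform signs $s$.

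For $j\ge1$, let $T_{j,i}$ be the sum of the signs seen in $E_j$ up to time $i$. The posterior mean of $\omega_j$ is
$$m_{j,i}=\tanh(T_{j,i}\operatorname{artanh}\kappa),\qquad\text{so}\qquad|m_{j,i}|\le\kappa|T_{j,i}|.$$
Put $m_{0,i}=0$. The likelihood ratio of the mixture is $\mathcal L_i=\prod_{l\le i}(1+\xi_l)$, where $\xi_l=\kappa\,m_{J_l,l-1}s_l$. Let $R_i=\sum_{l\le i}\xi_l$. This is a martingale, with quadratic variation $[R]$ and predictable variation $\langle R\rangle$.

Applying the change of measure on $\{\tau<\infty\}$ to $S$ and to $1-S$ bounds the required difference by $\mathbb E(1-\mathcal L_\tau)^+$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$(1-\mathcal L_\tau)^+\le\min\{1,|R_\tau|+[R]_\tau\}\le\sqrt{2(R_\tau^2+[R]_\tau)} .$$
Lenglart's inequality with $U=R^2+[R]$ and $V=2\langle R\rangle$ bounds the expectation by $6\,\mathbb E\sqrt{\langle R\rangle_\tau}$. For the vector martingale $T_i=(T_{j,i})_{j\ge1}$ we have
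$$\langle R\rangle_\tau\le\kappa^4w\,\tau\max_{i\le\tau}|T_i|^2,\qquad\mathbb E\max_{i\le\tau}|T_i|^2\le4N,$$
where the second bound follows from Doob's inequality and optional stopping. Cauchy–Schwarz gives $\mathbb E\sqrt{\langle R\rangle_\tau}\le2N\kappa^2\sqrt w$. ∎

## B Proofs

### B.1 Section 3

**Proof of Proposition 1.** Relabel the actions so that $a=1$. After changing constants, we may assume that $1/h$ is an integer. Throughout, $h$ is small enough in terms of the fixed data, and constants may depend on these data.

*Step 1: eddies and bumps.* Choose $\phi\in C_c^\infty((0,1)^k)$ that equals the second coordinate on some ball. The vector field
$$v_0=(\partial_2\phi,-\partial_1\phi,0,\dots,0)$$
is divergence-free and equals $e_1$ on that ball. Choose a smooth $\zeta$ with compact support in the ball and $\int\zeta=1$.

Tile $\Omega$ by cubes of side $h$. Let $Q_1,\dots,Q_m$ be the cubes that meet the support of $b$, and let $K$ be their union. On $Q_j$, with lowest corner $z_j$, define
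$$v(f)=v_0\Big(\frac{f-z_j}h\Big),\qquad\tilde b(f)=\zeta\Big(\frac{f-z_j}h\Big)\,h^{-k}\int_{Q_j}b,\qquad\omega(f)=\omega_j\in\{\pm1\}.$$
Set $v$ and $\tilde b$ to zero outside $K$. The function $b-\tilde b$ is bounded uniformly in $h$ and has integral zero on each cube.

Put $\gamma=\gamma_0h^\beta$ and $g=\gamma\tilde b$. For $0<\delta\le\gamma$, put $t=\delta\gamma$ and define
$$\pi^\omega=\pi+\omega g\,\pi_1(e_1-e_2),\qquad r^\omega=\frac{\delta}{\nu}\,(\omega v-g\,e_1).$$
We have $\|\omega\tilde b\|_{C^\beta}\le Ch^{-\beta}$. Since $\pi$ is interior, a sufficiently small constant $\gamma_0$ ensures that $\pi^\omega\in\Pi$ for all $\omega$. Also $|r^\omega|_1\le C\delta$, so $f+r^\omega(f)\in\Omega$.

*Step 2: a bound in convex order.* Let $\varphi$ be smooth and convex, and write
$$\mathcal B_f(r)=\varphi(f+r)-\varphi(f)-\nabla\varphi(f)\cdot r .$$
This is nonnegative and convex in $r$. On $\{|r|_1\le\rho\}$ it is therefore at most
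$$\sum_a\big(\mathcal B_f(\rho e_a)+\mathcal B_f(-\rho e_a)\big)=\sum_a\int_{-\rho}^{\rho}(\rho-|y|)\,\partial_a^2\varphi(f+ye_a)\,dy .$$
If $\chi=1$ on the $\rho$-neighbourhood of $K$, integration gives
$$\int_K\sup_{|r|_1\le\rho}\mathcal B_f(r)\,df\le\rho^2\int\chi\,\Delta\varphi . \tag{2}$$

For the linear term, $\int_{Q_j}\nabla\varphi\cdot v=0$ because $v$ is divergence-free with compact support in $Q_j$. Hence
$$\int\nabla\varphi\cdot r^\omega\,\nu=-t\int\tilde b\,\partial_1\varphi=t\int\varphi\,\partial_1b+t\int(b-\tilde b)\,\partial_1\varphi .$$
In the last integral we may subtract from $\partial_1\varphi$ its mean on each cube. The $L^1$ Poincaré inequality then bounds that integral by $Ch\int_K|\nabla\partial_1\varphi|$. Convexity gives $|\nabla\partial_1\varphi|\le\Delta\varphi$. Combining this with (2) and $\int\chi\Delta\varphi=\int\varphi\Delta\chi$, we obtain
$$\int\varphi(f+r^\omega(f))\,\nu(f)\,df\le\int\varphi\,\big(\nu+t\,\partial_1b+C_1(\delta^2+th)\Delta\chi\big). \tag{3}$$
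The constant $C_1$ does not depend on $\delta$, $h$, $\nu$ or $\omega$.

*Step 3: the deviation.* Let $c=\min\{1,d/(4C_1)\}$ and assume $h\le d/(4C_1)$. Choose
$$n=\lceil1/(c\gamma^2)\rceil,\qquad t=1/n,\qquad\delta=t/\gamma .$$
Then $\delta\le c\gamma$ and $\delta^2\le ct$, so $C_1(\delta^2+th)\le td/2$. Put
$$\nu^+=\nu+t(\partial_1b+d\,\Delta\chi).$$
This is a convex combination of $\nu$ and $\nu'$. Since $\int\varphi\Delta\chi\ge0$ for convex $\varphi$, inequality (3) shows that for $F\sim\nu$ the law of $F+r^\omega(F)$ precedes $\nu^+$ in convex order.

Apply Strassen's kernel to $F+r^\omega(F)$. This gives $X\sim\nu^+$ with
$$\mathbb E[X\mid F]=F+r^\omega(F).$$
Let $\sigma^\omega$ send $\theta(\nu)$ and draw $F$ from its conditional law given $X$. This is a strategy in the model $(\nu^+,\pi^\omega)$.

*Step 4: the deviation is hard to detect.* Let $P$ be the law of one honest observation in $(\nu,\pi)$. Let $P_\omega$ be the law of one observation under $\sigma^\omega$ in $(\nu^+,\pi^\omega)$. Under both, $F\sim\nu$. Under $P_\omega$,
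$$\mathbb P(A=a\mid f)=\pi^\omega_a,\qquad\mathbb P(A=a,Y=1\mid f)=\pi_a^\omega f_a+\pi^\omega_ar^\omega_a .$$
Where $g=0$, we have $\pi_a^\omega r_a^\omega=\omega\,\delta\pi_av_a/\nu$. Where $g\neq0$, we have $v=e_1$. There $r_a^\omega=0$ for $a\ne1$, and
$$\pi_1^\omega r_1^\omega=\frac{\delta\pi_1}{\nu}(1+\omega g)(\omega-g)=\omega\,\frac{\delta\pi_1}{\nu}(1-g^2).$$
Thus both $\pi^\omega_a-\pi_a$ and $\pi_a^\omega r_a^\omega$ equal $\omega(f)$ times a function of size $O(\gamma)$ that does not depend on the signs.

On $K$, the probabilities $\pi_af_a$ and $\pi_a(1-f_a)$ are bounded away from zero. Therefore $dP_\omega/dP=1+\omega(f)u$, where $u$ vanishes off $K$, $|u|\le C\gamma$ and $\mathbb E_P[u\mid F]=0$. Lemma 2, with $E_j=\{F\in Q_j\}$ and $w=Bh^k$, gives
$$\mathbb E_\omega\bar S\big(\sigma^\omega,(\nu^+,\pi^\omega)\big)\ge G(\nu,\pi)-CN\gamma^2h^{k/2}. \tag{4}$$

Honest play in $(\nu^+,\pi^\omega)$ and in $(\nu^+,\pi)$ uses the same message. Its data laws have the same form as above, with $r=0$. Lemma 2 therefore also gives
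$$G(\nu^+,\pi)\ge\mathbb E_\omega G(\nu^+,\pi^\omega)-CN\gamma^2h^{k/2}. \tag{5}$$
Combining (4), (5) and $\varepsilon$-properness in each model $(\nu^+,\pi^\omega)$,
$$G(\nu^+,\pi)\ge G(\nu,\pi)-\varepsilon-CN\gamma^2h^{k/2}.$$

*Step 5: iteration.* Apply this inequality $n$ times along the segment from $\nu$ to $\nu'$. All densities on the segment take values in $[1/B,B]$. Since $n\le2/(c\gamma^2)$, the total loss is at most $C(\varepsilon h^{-2\beta}+Nh^{k/2})$. ∎

**Proof of Theorem 1.** First let $\pi$ be interior. Suppose that $\nu$ and $\nu+\partial_ab$ are densities bounded above and away from zero, with $b\in C_c^\infty((0,1)^k)$. Apply Proposition 1 with $\varepsilon=0$ and small $d$, and let $h\to0$. Then let $d\to0$, using Lemma 1. This gives $G(\nu+\partial_ab,\pi)\ge G(\nu,\pi)$. Exchanging the two densities gives equality.

Next, fix $\alpha\in(0,1)$. Let $\nu$ and $\nu'$ both have the form $\alpha+(1-\alpha)\phi$, where $\phi\in C_c^\infty((0,1)^k)$ is a probability density. Their difference is smooth, has compact support and integrates to zero. By the Poincaré lemma for compact supports, it equals $\sum_a\partial_ab_a$ with $b_a\in C_c^\infty((0,1)^k)$.

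Pass from $\nu$ to $\nu'$ by adding $\partial_1b_1/n,\dots,\partial_kb_k/n$ in turn, $n$ times. For large $n$, every intermediate density is at least $\alpha/2$. Hence $G(\nu,\pi)=G(\nu',\pi)$.

Any two distributions on $\Omega$ are $\mathcal W$-limits of such pairs. Any policy in $\Pi$ is a uniform limit of the interior policies $(1-\alpha)\pi+\alpha\pi^\circ$. By Lemma 1, $G$ is continuous under both limits, so it does not depend on $\mu$. A calibrated strategy with forecast law $\nu$ earns $G(\nu,\pi)=G(\mu,\pi)$. ∎

**Proof of Theorem 2.** Fix a nonzero $\phi\ge0$ in $C_c^\infty((0,1)^k)$ with $|\partial_1^2\phi|\le\frac14$. Put $b=-\partial_1\phi$ and $D_0=2\int\phi$, and choose $\chi$ as in Proposition 1. Let $\ell=\lceil2/\Lambda\rceil$ and $d=1/(4\ell\|\Delta\chi\|_\infty)$. For $0\le i\le\ell$, define
$$\nu_i=1+i\,d\,\Delta\chi,\qquad\nu_i^-=\nu_i-\partial_1^2\phi .$$
These densities take values in $[\frac12,2]$, and $\nu_{i+1}^-=\nu_i+\partial_1b+d\,\Delta\chi$.

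Apply Proposition 1 with $\pi^\circ$ and $h=h_1N^{-2/k}$. For $\varepsilon=cN^{-4\beta/k}$, the loss is $C(ch_1^{-2\beta}+h_1^{k/2})$. Choosing first $h_1$ and then $c$ small makes it at most $\Lambda/2$. Thus
$$G(\nu_{i+1}^-,\pi^\circ)\ge G(\nu_i,\pi^\circ)-\Lambda/2\qquad\text{for all }i<\ell .$$
Since $G\in[0,1]$, some $i<\ell$ satisfies $G(\nu_{i+1},\pi^\circ)-G(\nu_i,\pi^\circ)\le1/\ell\le\Lambda/2$. For this $i$,
$$G(\nu_{i+1}^-,\pi^\circ)\ge G(\nu_{i+1},\pi^\circ)-\Lambda .$$

For smooth convex $\varphi$ we have $\int\varphi\,\partial_1^2\phi=\int\phi\,\partial_1^2\varphi\ge0$, so $\nu_{i+1}^-\preceq\nu_{i+1}$. Strassen's theorem gives a calibrated strategy in $(\nu_{i+1},\pi^\circ)$ with forecast law $\nu_{i+1}^-$. Its error is
$$\mathbb E|X|^2-\mathbb E|F|^2=\int|f|^2\,\partial_1^2\phi=D_0 .$$
This proves the first claim.

For the second, take $\Lambda=\lambda D_0/2$. If a $(\lambda,\varepsilon)$-proper method has $\varepsilon\le cN^{-4\beta/k}$, the first claim forces $\lambda D_0-\varepsilon\le\Lambda$. So $c_\lambda=\min\{c,\lambda D_0/2\}$ works. ∎

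### B.2 Section 4

**Proof of Theorem 3.** Let $m\ge1$ be an integer and put $s=m^k$. We construct a method with cost $O(s)$ and slack $O(s^{-4\beta/k})$.

*Step 1: labels.* Let $t(f)=\min H^{-1}(f)$, where $H$ is the space-filling curve. This function is lower semicontinuous, hence measurable. The message is a distribution on $\Omega$. Let $\Phi$ be the distribution function of $t$ under it.

For each unit, the principal draws $U$ uniformly between $\Phi(t(F)-)$ and $\Phi(t(F))$. She assigns the label
$$J=\max\{1,\lceil s^2U\rceil\}\in\{1,\dots,s^2\}.$$
Under honest play, $J$ is uniform. For any message, labels are monotone in $t(F)$. The forecasts with label $j$ therefore lie in $H(I_j)$, for intervals $I_j$ with $\sum_j|I_j|\le1$. Put
$$d_j=s^{-2\beta/k}+|I_j|^{\beta/k}.$$
Since $2\beta\le k$, Jensen's inequality gives
$$d_j\le2,\qquad s^{-2}\sum_jd_j^2\le4s^{-4\beta/k}. \tag{6}$$

*Step 2: the score.* Partition $\Omega$ into $s$ cubes of side $1/m$. The *group* of a unit is the cube containing its forecast.

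Observe one unit, with forecast $F_0$, and then a batch of $\mathrm{Poisson}(s)$ units. Let $\mathcal E_0$ be the event that no label repeats in this batch. Let $\mathcal E_1$ be the event that one label occurs exactly twice and no other label repeats.

On $\mathcal E_1$, let $(F,A,Y)$ be the first unit of the pair, and let $A'$ be the action of the second. For each action $a$, let $q_a\in[\eta,1-\eta]$ be its probability conditional on the group of the first unit. Fresh units from that group supply tosses of a $q_A$-coin. Run a Bernoulli factory for $q\mapsto\eta/(2q)$ twice, and multiply the outputs by $2/\eta$. This gives conditionally independent $W_1,W_2\in[0,2/\eta]$ with mean $1/q_A$. Set
$$T=2F_A(Y-F_A)\big(2W_1-W_1W_2\mathbf 1\{A'=A\}\big).$$
Define
$$Z_0=e^{-s}(1+1/s)^{s^2}\in[e^{-1/2},1],\qquad c_0=\frac{Z_0}{2(1+1/s)} .$$
For a constant $K_0$ chosen below, the raw score is
$$S_0=|F_0|^2+c_0^{-1}T\,\mathbf 1_{\mathcal E_1}+K_0\mathbf 1_{\mathcal E_0}.$$
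It is bounded uniformly in $s$. A fixed increasing affine map turns it into a payment in $[0,1]$.

*Step 3: cost.* Under honest play, the probability that $\mathcal E_1$ occurs and the first unit of the pair lies in group $Q$ is at most $\mu(Q)$. This is because the repeated label is uniform. The factories then need $O(1/\mu(Q))$ units in expectation. Summing over the at most $s$ groups of positive mass gives cost $O(s)$. Under any strategy the method stops almost surely, since an observed group has positive probability.

*Step 4: the expected score.* Fix any strategy. Let $p_j=\mathbb P(J=j)$, and put
$$y_j=s^2p_j-1,\qquad x_j=\frac{y_j}{s+1},\qquad\Psi=\sum_j\big(x_j-\log(1+x_j)\big)\ge0 .$$
Then $\sum_jx_j=0$ and $1+sp_j=(1+1/s)(1+x_j)$. The label counts are independent Poisson variables, so
$$\mathbb P(\mathcal E_0)=Z_0e^{-\Psi},\qquad\mathbb P(\mathcal E_1,\text{ repeated label }j)=c_0\,p_j\varrho_j,\qquad\varrho_j=e^{-\Psi}\frac{1+y_j}{1+x_j}.$$
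Given the latter event, the two units are independent draws from the law conditional on $J=j$.

Let $\bar\pi_{a,j}=\mathbb P(A=a\mid J=j)$. Conditional also on the first unit's $(X,F)$, the mean of $T$ is
$$\sum_a2F_a(X_a-F_a)(1+\epsilon_a),\qquad1+\epsilon_a=\pi_a(F)\Big(\frac2{q_a}-\frac{\bar\pi_{a,j}}{q_a^2}\Big).$$
Rearranging,
$$\epsilon_a=-\Big(1-\frac{\pi_a(F)}{q_a}\Big)^2+\frac{\pi_a(F)\big(\pi_a(F)-\bar\pi_{a,j}\big)}{q_a^2}.$$
Hölder continuity gives $|q_a-\pi_a(F)|\le Cs^{-\beta/k}$ and $|\bar\pi_{a,j}-\pi_a(F)|\le C|I_j|^{\beta/k}$. Hence $|\epsilon_a|\le Cd_j$.

The honest raw score has mean $\mathbb E|X|^2+K_0Z_0$. By (1), the strategy loses
$$D-\mathrm{Err}+K_0Z_0(1-e^{-\Psi}) \tag{7}$$
relative to honesty, where
$$\mathrm{Err}=c_0^{-1}\mathbb E[T\mathbf 1_{\mathcal E_1}]-2\,\mathbb E\langle F,X-F\rangle .$$
Clearly $|\mathrm{Err}|\le C$. Let $\rho_j=\mathbb E[|X-F|\mid J=j]$. Then $\rho_j\le\sqrt k$ and $\sum_jp_j\rho_j^2\le D$, and the formulas above give
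$$|\mathrm{Err}|\le C\sum_jp_j\big(|\varrho_j-1|+d_j\big)\rho_j . \tag{8}$$

*Step 5: the incentive.* If $\Psi\ge1$, then (7) is at least $D$ for a sufficiently large constant $K_0$.

Suppose that $\Psi<1$. Then every $x_j\le3$. On $(-1,3]$ we have $x-\log(1+x)\ge x^2/8$, so
$$s^{-2}\sum_jy_j^2\le4\sum_jx_j^2\le32\Psi. \tag{9}$$
Since $1+x_j\ge s/(s+1)$, we also have $|(1+y_j)/(1+x_j)-1|\le|y_j|$. Therefore $|\varrho_j-1|\le\Psi+|y_j|$.

Substitute this into (8). The term $\Psi$ contributes at most $C\Psi$. For the remaining terms we distinguish two kinds of label.

- If $y_j>1$, then $p_j\le2y_j/s^2$ and $d_j\le2y_j$. By (9), these labels contribute at most $C\Psi$.
- If $y_j\le1$, then $p_j\le2/s^2$. By Cauchy–Schwarz, (6) and (9), these labels contribute at most $C\sqrt{D(\Psi+s^{-4\beta/k})}$.

Consequently,
$$|\mathrm{Err}|\le D/2+C_2(\Psi+s^{-4\beta/k}),$$
where $C_2$ does not depend on $K_0$. Since $1-e^{-\Psi}\ge\Psi/2$, taking $K_0\ge2e^{1/2}C_2$ makes (7) at least $D/2-C_2s^{-4\beta/k}$.

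Rescale the score and choose $m$ as large as the budget $N$ allows. This proves the first claim for large $N$. For bounded $N$, a constant payment is $(\lambda,\lambda k)$-proper, which suffices after increasing $C$.

*Step 6: fixed batches.* Suppose that $4\beta\le k$, and let $s\ge2$ be any integer. Redefine the groups as the $s$ blocks of $s$ consecutive labels. The forecasts in block $l$ lie in $H(I'_l)$, for intervals with $\sum_l|I'_l|\le1$. For a label $j$ in block $l$, use
$$d_j=|I'_l|^{2\beta/k}+|I_j|^{\beta/k}.$$
Jensen's inequality again gives (6), and still $|\epsilon_a|\le Cd_j$. Steps 4 and 5 are thus unchanged.

Under honest play, every group has probability $1/s$. By the exponential tails of the factory and Chernoff's bound, the method needs more than $Cs\log s$ units with probability at most $1/s$. Stop at that point and pay zero if the method has not finished. This raises no strategy's score, and lowers the honest score by at most $1/s\le s^{-4\beta/k}$. Take $s$ of order $n/\log n$, and use a constant payment for bounded $n$. ∎

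**Proof of Corollary 1.** A $(\lambda,\varepsilon)$-proper method is $(\lambda',\varepsilon)$-proper for every $\lambda'\le\lambda$. Combine Theorems 2 and 3. ∎

### B.3 Section 5

**Proof of Theorem 4.** We adapt the recursion of Keane and O'Brien (1994). Let $\mathcal P$ be the set of laws of $(F,A,Y)$ generated by all strategies in all models with $\pi\in\Pi$. Then $\psi$ is a function on $\mathcal P$ with values in $[0,k]$.

Call a function on $\mathcal P$ *learnable* if bounded fixed-batch estimators approximate it arbitrarily well in mean absolute error, uniformly on $\mathcal P$. Linear combinations of learnable functions are learnable. By averaging, so is the expectation of any bounded fixed-batch statistic.

We first show that $\psi$ is learnable. For a cube $Q$ in the grid of side $1/m$ and an action $a$, put
$$p=\mathbb P(F\in Q),\qquad q=\mathbb P(F\in Q,A=a),\qquad l=\mathbb E[(Y-F_a)^2;F\in Q,A=a].$$
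On $\mathcal P$ we have $q\ge\eta p$. The sum of $pl/\max\{q,\eta p\}$ over all $(Q,a)$ differs from $\psi$ by at most $Cm^{-\min\{\beta,1\}}$. Each summand, defined as zero at $p=0$, is continuous on the compact set $\{0\le l\le q\le p\le1\}$. For fixed $m$, substituting empirical means therefore gives a uniformly consistent bounded estimator of the sum. Letting $m$ grow proves that $\psi$ is learnable.

Put $\psi_1=\psi/(2k)$. Suppose that $\psi_i$ is learnable and $|\psi_i|\le2^{-i}$. Choose a fixed-batch estimator $T_i$ of $\psi_i$, clipped to $[-2^{-i},2^{-i}]$, with mean absolute error at most $2^{-i-1}$. Then $\psi_{i+1}=\psi_i-\mathbb ET_i$ is learnable and $|\psi_{i+1}|\le2^{-i-1}$. It follows that $\psi_1=\sum_i\mathbb ET_i$.

Draw $I$ with $\mathbb P(I=i)=2^{-i}$ for $i\ge1$, and observe the batch required by $T_I$. The statistic $2^IT_I$ lies in $[-1,1]$ and has mean $\psi/(2k)$. The payment $(1-2^IT_I)/2$ has mean $\frac12-\psi/(4k)$, so it is $(1/(4k),0)$-proper.

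Finally, a decreasing affine transformation turns any bounded unbiased estimator of $\psi$ into a strictly proper method. By Theorem 1, its cost is infinite. ∎

## C Messages that depend on the policy

**Proposition 2.** *If $\beta<1$, then Proposition 1 and Theorems 1 and 2 remain true when the honest message is an arbitrary function $\theta(\mu,\pi)$ of the whole model. A calibrated strategy with forecast law $\nu$ then sends $\theta(\nu,\pi)$.*

*Proof.* Only inequality (5) used that the message does not depend on the policy. We replace it with two consequences of $\varepsilon$-properness.

(i) If $\nu\preceq\mu$, then $G(\mu,\pi)\ge G(\nu,\pi)-\varepsilon$. This follows from Strassen's theorem.

(ii) If $\pi=\pi'$ holds $\mu$-almost everywhere, then $G(\mu,\pi)\ge G(\mu,\pi')-\varepsilon$. This follows by sending $\theta(\mu,\pi')$ and reporting $X$.

In the proof of Proposition 1, put
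$$\tilde\nu=\nu^+-\tfrac12td\,\Delta\chi .$$
For small $h$, this is a probability density bounded by $2B$. Step 3 left a margin of $td/2$, so the deviation can be constructed with $X\sim\tilde\nu$ and message $\theta(\nu,\pi)$. Inequality (4) and $\varepsilon$-properness then give
$$\mathbb E_\omega G(\tilde\nu,\pi^\omega)\ge G(\nu,\pi)-\varepsilon-CN\gamma^2h^{k/2}.$$

Obtain $\nu^\square$ from $\tilde\nu$ by rounding each point of $K$ at random to a vertex of its cube, preserving its mean. Then $\tilde\nu\preceq\nu^\square$. By (2) with $\rho=kh$,
$$\int\varphi\,d\nu^\square\le\int\varphi\,(\tilde\nu+Ch^2\Delta\chi)$$
for smooth convex $\varphi$. Since $t$ is of order $h^{2\beta}$ and $\beta<1$, we have $Ch^2\le td/2$ for small $h$. Hence $\nu^\square\preceq\nu^+$.

The policies $\pi^\omega$ and $\pi$ agree at all vertices and outside $K$, so they agree $\nu^\square$-almost everywhere. Applying (i), (ii) and (i) again,
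$$G(\nu^+,\pi)\ge G(\nu^\square,\pi)-\varepsilon\ge G(\nu^\square,\pi^\omega)-2\varepsilon\ge G(\tilde\nu,\pi^\omega)-3\varepsilon .$$
Averaging over $\omega$ recovers the one-step bound of Step 4, with $4\varepsilon$ in place of $\varepsilon$. The remaining arguments, including Lemma 1, are unchanged. ∎
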